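# Exact Online SGD on Kronecker Inputs in Truly Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Yue asked which assumptions on the data let an iteration of stochastic gradient descent (SGD) run in time sublinear in the input dimension $d$. Their algorithm for Kronecker inputs replaces the factor $d$ by the number $n$ of samples, all of which must be preprocessed. We show that for Kronecker products of many short vectors, neither factor has to be paid.

If the factors have bounded dimension, a dense layer can be trained exactly in $d^{1-\Omega(1)}$ worst-case time per neuron and sample, using nearly linear memory. The algorithm is deterministic, the weights are arbitrary, and the inputs may be chosen adaptively. The exponent does not depend on the precision. For factors of dimension two, polynomial memory gives time $d^{7/8}$, and polynomially large batches give $d^{\epsilon}$ for any $\epsilon>0$. Algorithms that use only real arithmetic and comparisons need $\Omega(d)$ operations per online query. Ours uses the fact that, modulo prime powers, every Kronecker vector is sparse in one of constantly many fixed bases.

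## 1 Introduction

A dense layer with $m$ neurons and $d$ inputs spends $\Theta(md)$ operations on each sample. This is especially costly when the input is a Kronecker product $x=x^{(1)}\otimes\cdots\otimes x^{(k)}$, because $d$ is exponential in $k$. Such inputs occur in multilinear lookup tables, with factors $(1-z_j,z_j)$ [GCP+16, YDC+17]. They also occur in models of all feature interactions, with factors $(1,z_j)$ [NTO16], and in tensor network classifiers, with factors $(\cos z_j,\sin z_j)$ [SS16]. The usual remedy is to change the model, for example by forcing the weights to have low rank.

Song and Yue [SY23] asked whether structure in the data alone can make an iteration sublinear in $d$. For two factors, $n$ samples and batch size $S$, they obtain time $S^2\cdot o(m)\cdot n$ by maintaining the inner product of every neuron with every sample. The factor $n$ reaches $d$ as soon as there are enough samples to determine one neuron. The samples must also be fixed in advance. This excludes online prediction, and layers whose factors are produced by other trainable layers. The following question remains.

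*Can SGD on Kronecker inputs be polynomially faster than $d$ per neuron and sample, for arbitrary weights and a long stream of inputs that are not known in advance?*

**Our Results.** The answer is yes when the factors have bounded dimension. Below, $\widetilde O$ hides factors polynomial in $\log d$ and the bit length $L$.

**Theorem 1.1** (Informal version of Theorem 7.6). *Fixed-point SGD on a layer with $m$ neurons can be executed exactly, deterministically and online, with the following worst-case time per sample.*

- *(a) For factors of dimension at most $p$: time $\widetilde O(md^{1-\Omega(1/\log p)})$, with memory $\widetilde O(md)$.*
- *(b) For factors of dimension two: time $\widetilde O(md^{7/8})$, with memory $\widetilde O(md^{7/4})$.*
- *(c) For factors of dimension two and batches of size at least $d^{C}$: time $\widetilde O(md^{\epsilon})$, where $C=O(\log(1/\epsilon))$.*

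No assumption is made on the activation, the loss, the width or the movement of the weights. Truly sublinear time extends to inputs of bounded tensor-train rank (Corollary 7.7). It is impossible with real arithmetic and comparisons alone (Proposition 7.8).

The forward pass rests on the following statement about polynomials.

**Theorem 1.2** (Consequence of Lemma 7.3 and Theorem 7.4). *There is an absolute constant $c>0$ with the following property. Any multilinear polynomial in $k$ variables with $L$-bit integer coefficients can be preprocessed in time $2^k\mathrm{poly}(k,L)$, and then evaluated at any $L$-bit integer point in time $(2-c)^k\mathrm{poly}(k,L)$. With preprocessing time $2^{O(k\log(1/\epsilon))}\mathrm{poly}(k,L)$, the query time is $2^{\epsilon k}\mathrm{poly}(k,L)$.*

By lifting to the integers, the same holds modulo any $L$-bit number.

## 2 Related Work

**Cost per Iteration.** The algorithms of [SYZ21, ALS+23] exploit sparse activations to save a polynomial factor in $m$, and remain linear in $d$. The algorithm of [SY23] avoids $d$ through the Gram matrix of the data. To our knowledge, no earlier online algorithm achieves $d^{1-\Omega(1)}$ at unbounded precision once $n\ge d$.

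Inputs known in advance can be batched by fast matrix multiplication, as in [NZ04] and the initialization of [SY23]. This costs at least $\sqrt d$ per sample, whatever the matrix multiplication exponent is. Austrin, Kaski and Kubjas [AKK19] prove the same barrier for every tensor network algorithm that sums Kronecker vectors. Theorem 1.1(c) goes below it by leaving that model.

**Polynomial Evaluation.** The closest work is that of Kedlaya and Umans [KU11]. We take from them the idea of alternating reduction modulo small primes with lifting to the integers, and of transposing this process. For a multilinear polynomial their tables have size $k^{\Theta(k)}$. Applying them to only $\Theta(k/\log k)$ variables keeps the memory polynomial, but gives query time $d^{1-\Theta(1/\log\log d)}$.

Later work [BGKM22, BGG+22, GHH+23] achieves almost linear multipoint evaluation when the individual degree is sufficiently large. Our use of prime powers and truncated expansions around residues follows [BGG+22]. Those algorithms can afford overheads exponential in the number of variables. In the multilinear case, an overhead of $2^k$ is already the cost of direct evaluation.

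Henzinger and Ragavan [HR26] evaluate a polynomial and its derivatives with quasilinear storage, over a domain small enough to tabulate. Binomial tail bounds also underlie sparse decompositions of Kronecker powers [Alm21]. Our new ingredients are sparsity modulo prime powers in a few fixed bases, and a precision reduction whose total loss is smaller than the gain from this sparsity.

**Roadmap.** Sections 3 and 4 fix the notation and the problem. Section 5 explains the data structure, and Section 6 gives the training algorithm. Section 7 contains the analysis and Section 8 discusses its limits. The supporting proofs are in the appendix.

## 3 Notation

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. The binary entropy is $h$, and
$$D(f\|g)=f\log\frac fg+(1-f)\log\frac{1-f}{1-g}.$$
The letter $q$ denotes a prime. Congruences of vectors are coordinatewise, and $\mathrm{cmod}(v,M)$ is the representative of $v$ with entries in $(-M/2,M/2]$. Time means bit operations on a random access machine.

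When $d=2^k$, let $\mathcal K(H)$ be the set of products $x^{(1)}\otimes\cdots\otimes x^{(k)}$ with $x^{(j)}\in\mathbb Z^2$ and $\|x^{(j)}\|_\infty\le H$. We call $H$ the *height*. These vectors are always represented by their factors, and they satisfy $\|x\|_\infty\le H^k$.

An *expansion of $x$ modulo $M$ over a set $Y$* is a list of pairs $(\lambda,y)\in\{0,\dots,M-1\}\times Y$ with $x\equiv\sum\lambda y\pmod M$. Its *length* is the number of pairs.

## 4 Problem Formulation

Inputs have the form $x=x^{(1)}\otimes\cdots\otimes x^{(k)}$, where $x^{(j)}$ has dimension $p_j\ge2$ and $d=\prod_jp_j$. A *fixed-point number* is an element of $2^{-L}\mathbb Z\cap[-2^L,2^L]$. The factors and the initial weights $w_1(0),\dots,w_m(0)$ have fixed-point entries. We assume that $m$ and the total number of samples processed are at most $2^L$.

**Online SGD.** Iteration $t$ has three steps.

1. A batch $x_1,\dots,x_S$ arrives, given by its factors. It may depend on all earlier outputs.
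2. The algorithm outputs $z_{r,i}=w_r(t)^\top x_i$ exactly, for all $r\in[m]$ and $i\in[S]$.
3. Fixed-point scalars $g_{r,i}$ arrive, and
$$w_r(t+1)=w_r(t)+\sum_{i=1}^S g_{r,i}\,x_i. \tag{1}$$

In SGD, $g_{r,i}$ is $-\eta$ times the derivative of the loss with respect to $z_{r,i}$, rounded to fixed point, where $\eta$ is the step size. Nothing else is rounded. We do not count the time to compute these scalars. For the two-layer shifted ReLU network of [SY23] it is $\widetilde O(mS)$.

## 5 Residue Ladder and Kronecker Structured Data

This section is an informal overview for factors of dimension two.

**Kronecker Structured Data.** Modulo an odd prime $q$, the plane has only $q+1$ directions. Pair them into $(q+1)/2$ bases. For any input $x$, one of these bases, say $G$, contains the directions of $\kappa\ge 2k/(q+1)$ factors. Each such factor has a coordinate divisible by $q$ in the basis $G$.

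A typical coordinate of $x$ in the basis $G^{\otimes k}$ is therefore divisible by about $q^{\kappa/2}$. All but a $2^{-\Omega(\kappa)}$ fraction of the coordinates vanish modulo $q^{\kappa/3}$. If we store $(G^{\otimes k})^\top w$, we learn $w^\top x$ modulo $q^{\kappa/3}$ from $d^{1-\Omega(1/q)}$ entries.

Since $\sum_{q\le Q}(\log q)/q\approx\log Q$, the primes up to $Q$ give a modulus of roughly $Q^{2k/3}$. This determines $w^\top x$ when $w$ has entries in $\{-1,0,1\}$ and $x$ has height $Q^{0.6}$. The exponent improves by $\Omega(1/Q)$, a gain that disappears as the precision grows.

**Residue Ladder Data Structure.** To remove this dependence, we reduce a query of height $H^2$ to about $d^{O(\log^2H/H^2)}$ queries of height $H$, and repeat. The losses in the exponent are summable. Descending from any height to $Q^{0.6}$ loses $O(Q^{-1.2}\log^2Q)$, which is less than the gain when $Q$ is a large constant.

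The same expansions let us add up many Kronecker vectors quickly. Recent updates wait in a buffer, where an inner product costs only $O(k)$ arithmetic operations, until they are merged into the tables.

## 6 Efficient SGD Algorithm

Each neuron has one ResidueLadder, which maintains an integer vector $w$. The operation Query$(x)$ returns $w^\top x$, and Update$(g,x)$ replaces $w$ by $w+gx$.

**Algorithm 1** (Online Kronecker SGD).

1. For each $r\in[m]$, initialize a ResidueLadder $\mathsf{RL}_r$ with $2^{(k+1)L}w_r(0)$.
2. In each iteration:
   1. Multiply every factor by $2^L$, obtaining integer vectors $\hat x_i=2^{kL}x_i$.
   2. For all $r,i$, output $z_{r,i}=2^{-(2k+1)L}\cdot\mathsf{RL}_r.\mathrm{Query}(\hat x_i)$.
   3. For all $r,i$, call $\mathsf{RL}_r.\mathrm{Update}(2^Lg_{r,i},\hat x_i)$.

The derivative of $z_{r,i}$ with respect to an entry of $x_i^{(j)}$ is one more query, with that factor replaced by a unit vector. For bounded $p_j$ there are $O(\log d)$ such derivatives. Our bounds therefore also cover backpropagation through a Kronecker layer inside a deeper network.

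## 7 Correctness and Complexity Analysis

### 7.1 Correctness Analysis

**Lemma 7.1.** *If Query and Update are exact, Algorithm 1 produces the same outputs as a direct implementation of (1).*

*Proof.* Each update adds $2^Lg_{r,i}\hat x_i=2^{(k+1)L}g_{r,i}x_i$. By induction, $\mathsf{RL}_r$ holds $2^{(k+1)L}w_r(t)$ at the start of iteration $t$. A query thus returns $2^{(2k+1)L}w_r(t)^\top x_i$. ∎

Any guarantee for the direct implementation carries over unchanged.

### 7.2 Preliminary for Complexity Analysis

In this subsection $d=2^k$.

**Definition 7.2.** Let $\sigma\ge1$ and $\alpha\ge0$ be constants, and let $H\ge\max\{16,2^{\sigma+1}\}$ be a constant integer. The triple $(H,\sigma,\alpha)$ is *admissible* if for every $k$ there are:

- a family $\mathcal F$ of $O(d^{\sigma-1})$ matrices $G_1\otimes\cdots\otimes G_k$, listable in time $\widetilde O(d^{\sigma-1})$, where the $G_j\in\mathbb Z^{2\times2}$ have entries $O(1)$;
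- a modulus $M>2d^\sigma H^k$ with $\log M=O(k)$;
- an algorithm that expands any $x\in\mathcal K(H)$ modulo $M$ over the columns of the matrices in $\mathcal F$, with length $O(d^\alpha)$ and in time $\widetilde O(d^\alpha)$.

Its *query exponent* is $\gamma=\alpha+\delta(H)$, where $\delta(H)=6\log^2H/H^2$.

**Lemma 7.3.** *There are admissible triples with:*

- *(a) $\sigma=1$ and $\gamma<1$;*
- *(b) $\sigma=1.74$ and $\gamma<0.874$;*
- *(c) any integer $\sigma\ge6$ and $\gamma=O(\sigma^22^{-\sigma})$.*

The proof is in Appendix C. The next two theorems are proved in Appendix D. In both, we fix an admissible triple and a constant $\xi>0$.

**Theorem 7.4** (Static operations). *There are deterministic procedures with the following guarantees.*

- *Build$(w)$ preprocesses $w\in\mathbb Z^d$ with $\|w\|_\infty\le2^L$ in time $\widetilde O(d^\sigma)$.*
- *Eval$(x)$ then returns $w^\top x$ for any $x\in\mathcal K(2^L)$ in time $\widetilde O(d^\gamma)$.*
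- *Sum takes $n\le 2^L$ vectors $x_i\in\mathcal K(2^L)$ and integers $|g_i|\le2^L$. It returns $\sum_ig_ix_i$ in time $\widetilde O(d^\xi(d^\sigma+nd^\gamma))$, using memory $\widetilde O(d^\sigma+n\sqrt d)$.*

Theorem 1.2 follows by taking $x=\bigotimes_j(1,z_j)$.

**Theorem 7.5** (ResidueLadder). *For inputs of these sizes and at most $2^L$ updates, Query and Update can be supported deterministically in worst-case time $\widetilde O(d^{\max\{\sigma/2,\gamma\}+\xi})$. Initialization time and memory are $\widetilde O(d^\sigma)$.*

### 7.3 Complexity Theorem

**Theorem 7.6** (Formal version of Theorem 1.1). *There is an absolute constant $\rho<1$ such that the problem of Section 4 has deterministic algorithms with the following worst-case bounds. The memory bounds exclude the current batch.*

- *(a) For arbitrary $p_j\ge2$, initialization time and memory are $\widetilde O(md)$, and an iteration takes time $\widetilde O(Sm\rho^kd)$. If all $p_j\le p$, then $\rho^kd\le d^{1-\log(1/\rho)/\log p}$.*
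- *(b) If all $p_j=2$, initialization time and memory are $\widetilde O(md^{7/4})$, and an iteration takes time $\widetilde O(Smd^{7/8})$.*
- *(c) If all $p_j=2$ and $\epsilon\in(0,1/2]$ is fixed, an iteration takes time $\widetilde O(m(Sd^\epsilon+d^C))$, where $C=O(\log(1/\epsilon))$.*

*Proof.* All integers passed to the data structures in Algorithm 1 have $O(kL)$ bits, so the scaling affects only the hidden factors.

**Part (a).** By Lemma 7.3(a) and Theorem 7.5, there is $c\in(0,1/2)$ such that products of $\kappa$ factors of dimension two can be handled in time $\widetilde O(2^{(1-c)\kappa})$ per operation. Initialization time and memory are $\widetilde O(2^\kappa)$.

Partition each $[p_j]$ into $\lfloor p_j/2\rfloor$ pairs and at most one singleton. Choosing one part for each $j$ defines a box, and the boxes partition the $d$ coordinates. On a box with $\kappa$ pairs, an input restricts to a scalar times a product of $\kappa$ factors of dimension two. Keep one data structure per box, or a single number if $\kappa=0$.

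Since $\sum_{\text{boxes}}2^\kappa=d$, initialization time and memory are $\widetilde O(d)$ per neuron. Up to hidden factors, an operation costs
$$\sum_{\text{boxes}}2^{(1-c)\kappa}=\prod_{j=1}^k\Big(p_j-\lfloor p_j/2\rfloor(2-2^{1-c})\Big)\le\rho^kd,\qquad\rho=\frac{1+2^{1-c}}3,$$
where we used $\lfloor p_j/2\rfloor\ge p_j/3$. The last assertion follows from $k\ge\log d/\log p$.

**Part (b).** Apply Theorem 7.5 to the triple of Lemma 7.3(b), with $\xi=0.001$.

**Part (c).** Take $\xi=\epsilon/2$. By Lemma 7.3(c), some $\sigma=O(\log(1/\epsilon))$ gives $\gamma\le\epsilon/2$. Store the weights explicitly. In each iteration and for each neuron, call Build once, Eval $S$ times, and Sum once. This gives the bound with $C=\sigma+1$. ∎

A *tensor train* [Ose11] of rank $\chi$ has entries $x_{i_1\dots i_k}=A^{(1)}_{i_1}\cdots A^{(k)}_{i_k}$ for $i_j\in[p]$. The $A^{(j)}_i$ are $\chi\times\chi$ matrices, except that they are rows for $j=1$ and columns for $j=k$. Kronecker products are the case $\chi=1$.

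**Corollary 7.7.** *Fix $p\ge2$ and $\chi$, and let the inputs be tensor trains given by fixed-point matrices. For some $c=c(p,\chi)>0$, an iteration takes worst-case time $\widetilde O(Smd^{1-c})$, after initialization in time $\widetilde O(md^{3/2})$.*

*Proof.* Scale to integers as before. Cut the train after position $\ell$, so that $x=\sum_{a\le\chi}u_a\otimes v_a$ with $u_a\in\mathbb Z^{p^\ell}$. Any entry of $v_a$ can be computed in time $\widetilde O(1)$.

The entries of $u_a$ are multilinear in the $K\le p\chi^2\ell$ entries $z_1,\dots,z_K$ of the matrices before the cut. Hence $u_a=P_a\bar x$, where $\bar x=\bigotimes_{j\le K}(1,z_j)$ and $P_a$ is a fixed $0/1$ matrix. Split $w$ into $d/p^\ell$ slices $w_s\in\mathbb Z^{p^\ell}$. Then
$$w^\top x=\sum_{a,s}(v_a)_s\,(P_a^\top w_s)^\top\bar x,\qquad\Big(\sum_ig_ix_i\Big)_s=\sum_aP_a\sum_ig_i(v_{i,a})_s\,\bar x_i .$$

Apply Theorem 7.4 with $K$ factors to each pair $(a,s)$. By Lemma 7.3(c) we can arrange $\gamma+\xi\le\log p/(2p\chi^2)$, so that $2^{(\gamma+\xi)K}\le p^{\ell/2}$. Take $\ell=\lfloor\theta k\rfloor$, with a constant $\theta>0$ small enough that $2^{(\sigma+1)K}\le\sqrt d$.

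For tensor trains, Build now costs $\widetilde O(d^{3/2})$, Eval costs $\widetilde O(dp^{-\ell/2})$, and Sum costs $\widetilde O(d^{3/2}+ndp^{-\ell/2})$. The inner product of two trains takes time $\widetilde O(1)$, by contracting from left to right. The buffering in the proof of Theorem 7.5, with $B=\lceil d^{3/4}\rceil$, gives time $\widetilde O(d^{3/4}+d^{1-\theta/2})$ per operation. ∎

### 7.4 Lower Bound for Real Arithmetic

The classical transcendence argument of Motzkin and Belaga (see [BCS97, Chapter 5]) explains why our algorithm works with the bits of its inputs.

**Proposition 7.8.** *Let the coordinates of $w\in\mathbb R^d$ be algebraically independent, as holds almost surely for Gaussian weights. Consider a computation tree with operations $+,-,\times,\div$, sign tests and arbitrary real constants, which may depend on $w$ in any way. If it computes $w^\top(x^{(1)}\otimes\cdots\otimes x^{(k)})$ on a nonempty open set of factors, its depth $T$ is at least $d/2$.*

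*Proof.* Some leaf is reached on a set of positive measure. The path to it uses at most $2T$ constants in arithmetic operations, and these generate a field $F$. The path computes a rational function over $F$. This function agrees with the target polynomial on a set of positive measure, and hence identically. Interpolation at rational points shows that the coefficients of the polynomial lie in $F$. These coefficients are the coordinates of $w$, so $d\le\operatorname{trdeg}_{\mathbb Q}F\le2T$. ∎

## 8 Discussion and Conclusion

Up to factors polynomial in $\log d$ and $L$, each Kronecker factor reduces the cost of exact online training by a constant factor. With $\Omega(\log d)$ factors the saving is polynomial.

The saving needs many factors. We obtain nothing for two factors of dimension $\sqrt d$, where the forward pass is the online vector-matrix-vector problem [HKNS15]. Our time is linear in $m$, so the bound of [SY23] is smaller on a small fixed data set. The results are asymptotic: $\rho$ is very close to one and the hidden factors are large. We do not claim that $7/8$ is optimal.

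## Impact Statement

This work is theoretical. It changes the cost of training and leaves the trained model unchanged.

# Appendix

**Roadmap.** Appendix A lists standard tools, and Appendix B constructs expansions. Appendix C proves Lemma 7.3. Appendix D proves Theorems 7.4 and 7.5. Throughout, $d=2^k$.

## A Notations and Tools

**Fact A.1** ([CT06]). For $0<\beta\le1/2$, we have $\sum_{i\le\beta\kappa}\binom\kappa i\le2^{h(\beta)\kappa}$ and $h(\beta)\le\beta\log(e/\beta)$. If $fn$ is an integer, then $\Pr[\mathrm{Bin}(n,g)=fn]\ge2^{-nD(f\|g)}/(n+1)$.

**Fact A.2** (Chebyshev and Mertens estimates, see [RS62]). For $Q\ge64$,
$$\tfrac34Q\le\sum_{q\le Q}\ln q\le Q\ln4,\qquad\sum_{q\le Q}\frac{\log q}q=\log Q+O(1).$$
In particular, the product of the odd primes up to $Q$ exceeds $2^Q$.

**Fact A.3** (Yates's algorithm). A Kronecker product of $k$ matrices of size $2\times2$ can be applied to a vector in $O(kd)$ arithmetic operations, one factor at a time.

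**Fact A.4** (Chinese remaindering). Expansions of $x$ modulo pairwise coprime numbers combine into an expansion modulo their product, and the lengths add. To do this, multiply the coefficients of each expansion by an integer that is $1$ modulo its own modulus and $0$ modulo the others.

**Fact A.5** (Thue's lemma). Every $v\in\mathbb Z^2$ is congruent modulo $q$ to a multiple of some $u\in\mathbb Z^2$ with $u\not\equiv0\pmod q$ and $\|u\|_\infty\le\sqrt q$.

*Proof.* This is clear if $v\equiv0$. Otherwise, the set $\{0,\dots,\lfloor\sqrt q\rfloor\}^2$ has more than $q$ points, so two of them have the same value of $\det(\cdot,v)$ modulo $q$. Let $u$ be their difference. ∎

Given $v$ modulo $q$, exhaustive search finds $u$ in time $\mathrm{poly}(q)$.

## B Technical Preparations

### B.1 Sparsity Modulo a Prime Power

A vector $v\in\mathbb Z^2$ is *aligned* with $G\in\mathbb Z^{2\times2}$ if it is congruent modulo $q$ to a multiple of a column of $G$.

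**Lemma B.1.** *Let $G_1,\dots,G_k\in\mathbb Z^{2\times2}$ be invertible modulo $q$. Suppose that $x^{(j)}$ is aligned with $G_j$ for all $j$ in a set $J$ of size $\kappa$. Let $0<\beta\le1/2$ and $E=\lfloor\beta\kappa\rfloor+1$. Then $x=\bigotimes_jx^{(j)}$ has an expansion modulo $q^E$ over the columns of $\bigotimes_jG_j$ of length at most $2^{k-(1-h(\beta))\kappa}$. It can be listed in polynomial time per term.*

*Proof.* Each $G_j$ is invertible modulo $q^E$. Put $v^{(j)}=G_j^{-1}x^{(j)}\bmod q^E$. Then
$$x\equiv\Big(\bigotimes_jG_j\Big)\Big(\bigotimes_jv^{(j)}\Big)\pmod{q^E},$$
so the column indexed by $s\in\{1,2\}^k$ has coefficient $\prod_jv^{(j)}_{s_j}$.

For each $j\in J$, alignment gives an index $b_j$ with $q\mid v^{(j)}_{b_j}$. The coefficient vanishes modulo $q^E$ if $s_j=b_j$ for at least $E$ indices $j\in J$. List the other strings $s$. There are $2^{k-\kappa}\sum_{i\le\beta\kappa}\binom\kappa i$ of them, and Fact A.1 gives the bound. ∎

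### B.2 Reducing the Height

**Lemma B.2.** *For each integer $H\ge16$ there is a modulus $M$, with $H^{3k}<M\le2^{2kH^2}$, such that every $x\in\mathcal K(H^2)$ has an expansion modulo $M$ over $\mathcal K(H)$ of length at most $H^2d^{5.6\log^2H/H^2}$. It can be listed in time $\mathrm{poly}(k,H)$ per term.*

*Proof.* Put $Q=H^2$, $\beta=2\ln Q/Q\le1/2$ and $E=\lfloor\beta k\rfloor+1\le k$.

Fix $q\le Q$. Let the first column of $G_j$ be the vector that Fact A.5 gives for $x^{(j)}$. Let the second be a standard unit vector that makes $G_j$ invertible modulo $q$. All factors are aligned, and all columns of $\bigotimes_jG_j$ lie in $\mathcal K(H)$. Lemma B.1 gives an expansion modulo $q^E$ of length at most $d^{h(\beta)}$. Since $\beta\ge e/Q$,
$$h(\beta)\le\beta\log Q=\frac{8\ln2\cdot\log^2H}{H^2}\le\frac{5.6\log^2H}{H^2}.$$

Combine these expansions by Fact A.4, with $M=\prod_{q\le Q}q^E$. Fact A.2 gives $\ln M>\beta k\cdot\frac34Q=3k\ln H$ and $M\le4^{kQ}$. ∎

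### B.3 Covering Codes

A code $\mathcal C\subseteq[A]^k$ has *agreement $f$* if every word in $[A]^k$ agrees with some codeword in at least $fk$ positions. We also require that the code can be listed in time $\mathrm{poly}(k)$ per codeword, and that a suitable codeword and its index can be found in time $\mathrm{poly}(k)$.

The $A$ constant words have agreement $1/A$, and the whole space has agreement $1$. The standard random construction gives intermediate codes.

**Lemma B.3.** *Fix integers $2\le A\le A'$, a rational $f\in(0,1)$, and $\nu>D(f\|1/A')$. For every $k$ there is a code in $[A]^k$ of size $O(2^{\nu k})$ with agreement $f$.*

*Proof.* Choose $b$ with $fb$ an integer. A random word of $[A]^b$ agrees with a given word in at least $fb$ positions with probability at least
$$\Pr[\mathrm{Bin}(b,1/A')\ge fb]\ge\pi:=2^{-bD(f\|1/A')}/(b+1).$$
The probability that $\lfloor2^{\nu b}\rfloor$ random words leave some word uncovered is at most $A^b\exp(-\pi\lfloor2^{\nu b}\rfloor)$. This is below one for a large constant $b$.

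Fix a successful code of length $b$. Use it on each of $\lfloor k/b\rfloor$ blocks, and allow all words on the remaining positions. Each block is decoded by a search of constant size. ∎

## C Proof of Lemma 7.3

**Lemma C.1.** *Let $\sigma\ge1$, let $H\ge\max\{16,2^{\sigma+1}\}$ be an integer, and let $\mathcal P$ be a fixed finite set of odd primes. For each $q\in\mathcal P$, let $\beta_q\in(0,1/2]$, and suppose there are codes $\mathcal C_q\subseteq[(q+1)/2]^k$ of size $O(d^{\sigma-1})$ with agreement $f_q$. If*
$$\sum_{q\in\mathcal P}f_q\beta_q\log q\ge\log H+\sigma+1, \tag{2}$$
*then $(H,\sigma,\alpha)$ is admissible for every $\alpha\ge1-\min_qf_q(1-h(\beta_q))$.*

*Proof.* Define
$$\Gamma_{q,a}=\begin{pmatrix}1&1\\2a-2&2a-1\end{pmatrix}\quad\Big(1\le a\le\frac{q-1}2\Big),\qquad\Gamma_{q,(q+1)/2}=\begin{pmatrix}1&0\\q-1&1\end{pmatrix}.$$
These matrices have determinant one, and their columns represent all $q+1$ directions modulo $q$. Let $\mathcal F$ consist of the matrices $\bigotimes_j\Gamma_{q,c_j}$ for $q\in\mathcal P$ and $c\in\mathcal C_q$.

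Given $x$ and $q$, choose $a_j$ so that $x^{(j)}$ is aligned with $\Gamma_{q,a_j}$. Find a codeword that agrees with $(a_1,\dots,a_k)$ on a set $J$ of size $\kappa_q=\lceil f_qk\rceil$. Lemma B.1 gives an expansion of length at most $d^\alpha$ modulo $q^{E_q}$, where $E_q=\lfloor\beta_q\kappa_q\rfloor+1>f_q\beta_qk$.

Combine these expansions by Fact A.4. The modulus $M=\prod_qq^{E_q}$ does not depend on $x$ and has $O(k)$ bits. By (2), $M>(2^{\sigma+1}H)^k\ge2d^\sigma H^k$. ∎

*Proof of Lemma 7.3.* **Part (a).** Let $\mathcal P$ be the odd primes up to $Q$. Use the constant words, so that $\sigma=1$ and $f_q=2/(q+1)$, and take $\beta_q=1/3$. By Fact A.2, the left side of (2) is $\frac23\log Q-O(1)$. Thus (2) holds with $H=\lfloor Q^{0.6}\rfloor$ for large $Q$. Since $h(1/3)<0.92$, we obtain
$$\gamma\le1-\frac{0.16}{Q+1}+O\Big(\frac{\log^2Q}{Q^{1.2}}\Big).$$
This is below one for a sufficiently large constant $Q$.

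**Part (b).** Take $H=256$ and $\sigma=1.74$. Let $\mathcal P$ be the odd primes below $512$, with the following parameters.

| primes | $A'$ | $f_q$ | $\beta_q$ | $D(f_q\Vert 1/A')\le$ | $h(\beta_q)\le$ | $\sum\log q\ge$ |
|---|---|---|---|---|---|---|
| $2<q<32$ | 16 | 0.40 | 0.17 | 0.685 | 0.658 | 36 |
| $32<q<64$ | 32 | 0.32 | 0.14 | 0.727 | 0.585 | 35 |
| $64<q<128$ | 64 | 0.25 | 0.10 | 0.706 | 0.469 | 78 |
| $128<q<256$ | 128 | 0.21 | 0.07 | 0.738 | 0.366 | 161 |
| $256<q<512$ | 256 | 0.175 | 0.04 | 0.736 | 0.243 | 344 |

For the last column, the primes in the first row have product $100280245065>2^{36}$. The other rows contain $7$, $13$, $23$ and $43$ primes.

In each row $(q+1)/2\le A'$, so Lemma B.3 with $\nu=0.74$ supplies the codes. The left side of (2) is at least
$$2.448+1.568+1.950+2.366+2.408=10.74=\log H+\sigma+1.$$
Every row has $f_q(1-h(\beta_q))\ge0.132$. We may therefore take $\alpha=0.868$, which gives $\gamma=0.868+384/65536<0.874$.

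**Part (c).** Let $\mathcal P$ be the odd primes below $2^\sigma$. Take each code to be the whole space, so that $f_q=1$ and $|\mathcal C_q|\le d^{\sigma-1}$. Put $H=2^{\sigma+1}$ and $\beta_q=(2\sigma+2)/2^\sigma\le1/2$. Fact A.2 gives (2), and $\gamma=h(\beta_q)+\delta(H)=O(\sigma^22^{-\sigma})$. ∎

## D Residue Ladder Data Structure

### D.1 The Levels

Fix an admissible triple. Put $H_1=H$ and square repeatedly, $H_{\ell+1}=H_\ell^2$, until reaching the first index $R$ with $H_R^2\ge k(L+\sigma+1)$. Then set $H_{R+1}=2^L$. We have
$$H_R=O(kL),\qquad R=O(\log\log(4kL)),\qquad\prod_{\ell\le R}H_\ell^2\le H_R^4.$$
Let $Y_0$ be the set of columns of the matrices in $\mathcal F$, represented by their indices. For $1\le\ell\le R+1$, let $Y_\ell=\mathcal K(H_\ell)$.

**Lemma D.1.** *For $1\le\ell\le R+1$, there are a modulus $M_\ell>2d^\sigma H_\ell^k$ and a bound $N_\ell\ge1$ such that every $x\in Y_\ell$ has an expansion modulo $M_\ell$ over $Y_{\ell-1}$ of length at most $N_\ell$. It can be computed in time $\widetilde O(N_\ell)$. Moreover, $\mu_\ell:=\lceil\log M_\ell\rceil=\widetilde O(1)$, and*
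$$\prod_{\ell\ge2}N_\ell=\widetilde O(d^{\delta(H)}),\qquad N:=\prod_\ell N_\ell=\widetilde O(d^\gamma),\qquad\mu:=\prod_\ell\mu_\ell=\widetilde O(d^\xi).$$

*Proof.* For $\ell=1$, use Definition 7.2.

For $2\le\ell\le R$, use Lemma B.2 with height $H_{\ell-1}$. Since $H_{\ell-1}\ge2^{\sigma+1}$, its modulus exceeds $H_{\ell-1}^kH_\ell^k\ge2d^\sigma H_\ell^k$.

For $\ell=R+1$, apply Fact A.5 to each factor. Modulo each $q\le H_R^2$, this writes $x$ as a multiple of a single vector of $Y_R$. Fact A.4 gives an expansion of length at most $H_R^2$. By Fact A.2, its modulus exceeds $2^{H_R^2}\ge2d^\sigma2^{kL}$.

Squaring $H_\ell$ multiplies $\log^2H_\ell/H_\ell^2$ by $4/H_\ell^2\le1/64$. The exponents from Lemma B.2 therefore sum to at most $\delta(H)$. Hence $\prod_{\ell\ge2}N_\ell\le H_R^4d^{\delta(H)}$, and the bound on $N$ follows from $N_1=O(d^\alpha)$.

Finally, $\mu_1=O(k)$ and $\mu_\ell\le2kH_{\ell-1}^2$ for $\ell\ge2$. Thus $\mu\le O(k)(2k)^RH_R^4$. Here $(2k)^R\le2^{\log^2(2k)}\cdot2^{R^2}$. The first factor is $O(d^\xi)$ and the second is $\widetilde O(1)$. ∎

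### D.2 Proof of Theorem 7.4

**Build.** Write $w=\sum_{b=0}^L2^bw_b$ with $w_b\in\{-1,0,1\}^d$. Store $G^\top w_b$ for every $b$ and every $G\in\mathcal F$. By Fact A.3 this takes time $\widetilde O(d^\sigma)$.

**Eval.** It suffices to treat each $w_b$ separately. For $y\in Y_0$, let $\mathrm{Eval}_0(y)$ be the stored number $w_b^\top y$. For $x\in Y_\ell$ with $\ell\ge1$, compute its expansion and return
$$\mathrm{Eval}_\ell(x)=\mathrm{cmod}\Big(\sum_{(\lambda,y)}\lambda\,\mathrm{Eval}_{\ell-1}(y),\ M_\ell\Big).$$
By induction, the sum is congruent to $w_b^\top x$ modulo $M_\ell$. Since $|w_b^\top x|\le dH_\ell^k<M_\ell/2$, the returned value equals $w_b^\top x$. Starting from level $R+1$, the work at each level is $\widetilde O(N)$. The total time is $\widetilde O(d^\gamma)$.

**Sum.** Absorb the sign of $g_i$ into a factor of $x_i$, and split $|g_i|$ into bits. This leaves $L+1$ instances of adding up a list of at most $n$ vectors of $Y_{R+1}$. We solve each by calling $\mathrm{Add}_{R+1}$.

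**Algorithm 2** ($\mathrm{Add}_\ell(\Lambda)$, for a list $\Lambda$ of vectors of $Y_\ell$).

1. If $\ell=0$, count the occurrences of each column. Multiply each $G\in\mathcal F$ by its vector of counts, and return the sum of the results.
2. Otherwise, cut $\Lambda$ into $\lceil|\Lambda|/Z\rceil$ chunks of at most $Z=\lfloor d^\sigma\rfloor$ vectors. For each chunk:
   1. Expand its vectors modulo $M_\ell$.
   2. For $0\le b<\mu_\ell$, let $\Lambda_b$ list the vectors $y$ from all pairs $(\lambda,y)$ in which bit $b$ of $\lambda$ is one.
   3. Compute $\mathrm{cmod}\big(\sum_b2^b\mathrm{Add}_{\ell-1}(\Lambda_b),\,M_\ell\big)$.
3. Return the sum of the results over all chunks.

By induction, the result for a chunk is congruent to the true sum of that chunk. The true sum has entries of absolute value at most $ZH_\ell^k<M_\ell/2$, so the two are equal.

For the running time, let $c_\ell$ be the number of calls at level $\ell$, and let $n_\ell$ be the total length of their lists. There are at most $c_\ell+n_\ell/Z$ chunks at that level, so
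$$n_{\ell-1}\le\mu_\ell N_\ell n_\ell,\qquad Zc_{\ell-1}\le\mu_\ell(Zc_\ell+n_\ell).$$
Starting from $c_{R+1}=1$ and $n_{R+1}\le n$, downward induction gives
$$n_\ell\le n\prod_{j>\ell}\mu_jN_j,\qquad Zc_\ell\le\big(Z+(R+1-\ell)nN\big)\prod_{j>\ell}\mu_j .$$
Excluding recursive calls, the work at level $\ell\ge1$ is $\widetilde O(Zc_\ell+N_\ell n_\ell)$, because $d\le Z$. At level zero it is $\widetilde O(Zc_0+n_0)$, by Fact A.3. The total is
$$\widetilde O\big(\mu(Z+nN)\big)=\widetilde O\big(d^\xi(d^\sigma+nd^\gamma)\big).$$

For the memory, run the calls one at a time. Feed the lists of level zero directly into the counters, regenerating the expansions for each bit. Every other list has length at most $n\prod_{\ell\ge2}N_\ell=\widetilde O(n\sqrt d)$, since $\delta(H)<1/2$. The counters and accumulators occupy $\widetilde O(d^\sigma)$ bits. ∎

### D.3 Proof of Theorem 7.5

We use global rebuilding [Ove83]. The entries of $w$ always have $O(kL)$ bits, so Theorem 7.4 applies throughout. Divide the updates into epochs of length $B=\lceil d^{\sigma/2}\rceil$. Let $w^{[a]}$ be the vector after $a$ epochs, and put $w^{[-1]}=w^{[0]}$.

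During epoch $a+1$ we hold $w^{[a-1]}$, its tables, and a buffer of the at most $2B$ later updates. A query is answered by the identity
$$w^\top x=(w^{[a-1]})^\top x+\sum_{(g,y)\text{ in the buffer}}g\prod_{j=1}^k\langle y^{(j)},x^{(j)}\rangle .$$
Using Eval for the first term, this takes time $\widetilde O(d^\gamma+B)$.

During the same epoch we compute $w^{[a]}$ by applying Sum to the updates of epoch $a$, and then call Build on it. This takes time $\widetilde O(d^\xi(d^\sigma+Bd^\gamma))$, which we spread evenly over the $B$ updates. At the end of the epoch we switch to the new tables and drop epoch $a$ from the buffer.

Each update therefore takes worst-case time $\widetilde O(d^\xi(d^{\sigma/2}+d^\gamma))$. The memory is $\widetilde O(d^\sigma+B\sqrt d)=\widetilde O(d^\sigma)$, and initialization is one call to Build. ∎
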